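\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\YS}{Y_{\mathrm{S}}}
\newcommand{\YP}{Y_{\mathrm{P}}}
\newcommand{\ZS}{Z_{\mathrm{S}}}
\newcommand{\ZP}{Z_{\mathrm{P}}}
\newcommand{\GN}{G_{\mathrm{BLA},N}}
\newcommand{\GB}{G_{\mathrm{BLA}}}

\begin{document}
\title{A Rank Argument for the Best Linear Approximation of Nonlinear Feedback Systems with Gaussian Process Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The output of a nonlinear plant in a noisy feedback loop splits into a best linear approximation (BLA), a stochastic nonlinear distortion and a process noise term. Pintelon, Schoukens and Lataire derived the properties of this splitting from the classical BLA theory, which rests on a detailed count of frequency combinations. Here the properties are proven from first principles. The count is replaced by one observation: if a matrix has no zero row, then a basis chosen among its columns meets every row. The proof handles random phase multisines, periodic noise with bounded moments, and Gaussian noise together. It assumes Gaussian process noise whose spectrum is continuous, also after aliasing, and a system that Volterra series approximate in mean square, uniformly over the frequencies. The $O(N^{-1})$ rates are obtained for Volterra series under a short memory condition, with at most one exceptional frequency. The smoothness of the variance is obtained for Gaussian noise and for full or odd harmonic grids. The mean of the distortion tends to zero, and is exactly zero for uniform phases and for Gaussian noise. Counterexamples show that the original statement needs qualifications of this kind.
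\end{abstract}

\begin{IEEEkeywords}
best linear approximation, process noise, feedback, Volterra series, random phase multisine, Wick product, asymptotic normality.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{inear} models of nonlinear systems are useful because, for Gaussian-like excitations, the part of the response that they miss behaves like noise. The theory of the best linear approximation (BLA) makes this precise. It was developed for random phase multisines in \cite{SDP98}, and extended to wider signal classes in \cite{PS02,SLPVD09} and to feedback in \cite{PS13}. Process noise was added for discrete-time systems in \cite{SPDS20}. The statement for continuous-time feedback systems with process noise is Theorem~1 of Pintelon, Schoukens and Lataire \cite{PSL20}.

The proof in \cite{PSL20} averages over the process noise and then invokes Theorems 3.16 and 3.22 of \cite{PS12}; the earlier paper \cite{SPDS20} relies on \cite{PS12} in a similar way. The real work is thus done in the classical theory, which sorts the combinations of input frequencies that contribute to each moment, and extends the outcome from one type of excitation to the next. Moreover, \cite{PSL20} reaches the process noise term by subtracting one uncorrelated component from a sum. This controls second order moments, but not the distribution.

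This paper gives a self-contained proof. It is simpler than the route through \cite{PSL20,PS12} in the following respects:
\begin{itemize}
\item One algebraic identity separates the linear part, the distortion and the process noise. The last two are then treated by the same argument.
\item One cumulant formula covers all excitations, with uniform or non-uniform phases, and also the nonperiodic process noise.
\item One inequality, \eqref{eq:count} below, handles the moments of all orders. No mixing property, classification of frequency combinations, or central limit theorem for dependent variables is needed.
\end{itemize}

The tools are classical. Rewriting a Volterra series in Wick products is Wiener's orthogonalization \cite{Sch06}. Normality is proven through cumulant expansions in \cite{Bri81} for Fourier transforms and in \cite{BM83} for functions of Gaussian processes. The closest method is that of Avram and coworkers \cite{AF92,ALS08}, who study sums of Wick products of stationary processes through Dirichlet kernels and the ranks of incidence matrices. Our contribution is an elementary version of that method for multisines, which change with the record length and need not be strictly stationary. The conditioning argument for Properties 1 and 4 of the theorem is taken from \cite{SPDS20,PSL20}, and the expression for the limiting BLA is the known one \cite{SDP98,PS12}.

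Read literally, the theorem of \cite{PSL20} is false, because some regularity conditions are left out. We prove all five of its properties with such conditions written down. We assume bounded moments of the excitation, a continuous noise spectrum, and a Volterra approximation that is uniform over the frequencies. The rates require in addition a Volterra series with short memory, the smoothness a regular harmonic grid, and the exactly zero mean uniform phases or Gaussian noise. We do not claim that these conditions are the weakest possible. In particular, no rate is claimed for hard nonlinearities, beyond the identities that hold exactly.

Sections \ref{sec:signals} and \ref{sec:systems} introduce the signals, the systems and two lemmas. Section \ref{sec:BLA} states the theorem, Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:concl} concludes. The proofs are collected in the appendices.

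\section{Class of Excitation Signals}
\label{sec:signals}
Time is continuous and is measured in sampling periods. The record length $N$ is even, and $f_k=k/N$. The inputs are taken relative to their deterministic set-points, so that they have zero mean. Capitals denote the scaled discrete Fourier transform (DFT)
\begin{equation}
X(k)=N^{-1/2}\sum_{t=0}^{N-1}x(t)e^{-j2\pi f_kt}.
\end{equation}
We write $\|X\|=(\E|X|^2)^{1/2}$, and $k\equiv l$ for equality modulo $N$.

\begin{definition}[Signal Class $\mathbb{U}$]
\label{def:U}
Let $S\geqslant0$ be an even, bounded function that vanishes outside $[-\frac12,\frac12]$ and has finitely many discontinuities. The class $\mathbb{U}$ consists of the stationary Gaussian noise with spectral density $S$, and of the periodic signals
\begin{equation}
r(t)=N^{-1/2}\sum_{0<|k|<N/2}R(k)e^{j2\pi f_kt}
\end{equation}
with $R(-k)=\overline{R(k)}$ that satisfy the following conditions. The $R(k)$, $k>0$, are independent, $\E R(k)=\E R^2(k)=0$, the moments of each order are bounded uniformly in $k$ and $N$, and
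\begin{equation}
\frac1N\sum_{0<f_k\leqslant f}\E|R(k)|^2=\int_0^fS(\nu)d\nu+O(N^{-1})
\label{eq:Riemann}
\end{equation}
uniformly in $0<f<\frac12$.
\end{definition}

Deterministic amplitudes give a random phase multisine, and random amplitudes give periodic noise. Together with Gaussian noise these are the members of $\mathbb{U}$ named in \cite{PSL20}, and they are the families by which $\mathbb{U}$ is defined in \cite{SPDS20}. The phases are called \emph{uniform} if they are uniformly distributed on $[0,2\pi)$ and independent of the amplitudes. This is not assumed unless stated.

Since $\E R^2(k)=0$, the covariance $c_N(\tau)=\E\{r(t+\tau)r(t)\}$ does not depend on $t$. Let $c(\tau)=\int S(f)e^{j2\pi f\tau}df$. For Gaussian noise $c_N=c$, and in general
\begin{equation}
c_N(\tau)-c(\tau)=O\bigl((1+|\tau|)/N\bigr)
\label{eq:cN}
\end{equation}
[proof: integrate by parts and use \eqref{eq:Riemann}].

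\begin{definition}[Regular Excitation]
A signal $r\in\mathbb{U}$ is regular if it is Gaussian noise, if $\E|R(k)|^2=S(f_k)$ for all $0<k<N/2$ (full grid), or if $\E|R(k)|^2$ equals $2S(f_k)$ for odd $k$ and zero for even $k$ (odd grid).
\end{definition}
Regularity is used only for the smoothness of the variance.

\section{Class of Nonlinear Systems}
\label{sec:systems}
As in \cite{PSL20}, the closed loop is viewed as a map from the reference $r$ and the process noise $w$ to $z=[y\;\,u]^T$, the output and the input of the plant.

\subsection{Volterra Series and Their Limits}
\begin{assumption}[Process Noise]
\label{as:noise}
The process $w$ is stationary, Gaussian and independent of $r$. It has covariance $c_w$ and a continuous spectral density $S_w$, and the aliased density $\sum_{m\in\mathbb{Z}}S_w(f+m)$ converges uniformly on $[0,1]$.
\end{assumption}

A \emph{stable finite degree Volterra series} is a finite sum
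\begin{equation}
z(t)=\sum_{a,b}\int g_{a,b}(\tau)\prod_{i=1}^{a}r(t-\tau_i)\prod_{i=a+1}^{a+b}w(t-\tau_i)\,d\tau
\label{eq:Volterra}
\end{equation}
with $\int|g_{a,b}(\tau)|d\tau<\infty$. Dirac impulses are allowed in the kernels. Replacing the product of the $w$'s by its expected value gives a series in $r$ alone. Its symmetrized kernels are denoted by $\check g_a$; they depend on $w$ only through $S_w$.

\begin{definition}[System Class $\mathbb{S}_{\mathrm{NL},w}$]
\label{def:S}
The system is time-invariant and in steady state, that is, $z(t)$ is a fixed function of $r(t+\cdot)$ and $w(t+\cdot)$, with finite variance. In addition, there are stable finite degree Volterra series $z^K$ such that, for each reference under consideration,
\begin{equation}
\lim_{K\to\infty}\,\limsup_{N\to\infty}\,\max_{0<k<N/2}\|Z(k)-Z^K(k)\|=0.
\label{eq:approx}
\end{equation}
\end{definition}
Condition \eqref{eq:approx} is the meaning given here to the convergence for $K\to\infty$ that is required in \cite{PSL20}. A weaker reading is discussed in Section \ref{sec:ext} and Example \ref{ex:approx}. The next assumption is used only for the rates and for Lipschitz continuity.

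\begin{assumption}[Short Memory]
\label{as:short}
(i) The system is a stable finite degree Volterra series with $\int|\tau||g_{a,b}(\tau)|d\tau<\infty$, where $|\tau|=\sum_i|\tau_i|$. (ii) The function $S$ has bounded variation, and
\begin{equation}
\sup_{s\in\mathbb{R}}\sum_{q\in\mathbb{Z}}(1+|q+s|)\,|c_w(q+s)|<\infty.
\label{eq:short}
\end{equation}
If $r$ is Gaussian noise, then $c$ also satisfies \eqref{eq:short}.
\end{assumption}

\subsection{Wick Expansion}
Let $x_1,\ldots,x_n$ have zero mean and finite moments; they need not be Gaussian. With $\xi=\sum_i\theta_ix_i$, the Wick product ${:}x_1\cdots x_n{:}$ is the coefficient of $\theta_1\cdots\theta_n$ in the formal power series $\exp(\xi-\frac12\E\xi^2)$. For instance, ${:}x_1x_2{:}=x_1x_2-\E\{x_1x_2\}$. A \emph{monomial} is a signal
\begin{equation*}
{:}x_1(t-\tau_1)\cdots x_n(t-\tau_n){:}\,,\qquad x_i\in\{r,w\},\quad n\geqslant1.
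\end{equation*}
It is called \emph{residual} unless it consists of a single factor $r$.

\begin{property}[Wick Rules]
\label{prop:Wick}
\leavevmode
\begin{enumerate}
\item[(a)] The product $x_1\cdots x_n$ is the sum, over all ways of pairing off some of its factors, of the covariances of the pairs times the Wick product of the remaining factors.
\item[(b)] The expected value of a product of Wick products is the sum, over the partitions of all factors into blocks, of the product of the joint cumulants of the blocks. Single factors, and pairs inside one Wick product, do not occur as blocks.
\item[(c)] A monomial containing $w$ has zero mean given $r$.
\end{enumerate}
\end{property}
\begin{proof}
For (a), compare coefficients in $e^{\xi}=e^{\E\xi^2/2}e^{\xi-\E\xi^2/2}$. For (b), do so in
\begin{equation*}
\E\prod_ve^{\xi_v-\E\xi_v^2/2}=\exp\Bigl(\log\E e^{\sum_v\xi_v}-\tfrac12\sum_v\E\xi_v^2\Bigr).
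\end{equation*}
The logarithm generates the cumulants, and the last sum removes the internal pairs. For (c), the generating series is the product of an $r$-part and a $w$-part, and the latter has mean one because $w$ is Gaussian.
\end{proof}

Apply rule (a) to \eqref{eq:Volterra} and sort the terms by their unpaired factors:
\begin{equation}
z(t)=\mathrm{const}+(h_N*r)(t)+z_{\mathrm{S}}(t)+z_{\mathrm{P}}(t).
\label{eq:split}
\end{equation}
Here $z_{\mathrm{S}}$ collects the residual monomials without $w$, and $z_{\mathrm{P}}$ those with $w$. Both are finite sums of integrals of monomials over the delays. The weight in each integral is a kernel $g_{a,b}(\tau)$ times a product of covariances, and hence is $O(|g_{a,b}(\tau)|)$. By rule (c), $z_{\mathrm{P}}=z-\E\{z|r\}$.

The linear term arises when all factors but one $r$ are paired. Its frequency response is therefore
\begin{multline}
H_N(f)=\sum_{a\ \mathrm{odd}}a!!\int\check g_a(\tau)\,e^{-j2\pi f\tau_1}\\
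\times c_N(\tau_2-\tau_3)\cdots c_N(\tau_{a-1}-\tau_a)\,d\tau
\label{eq:H}
\end{multline}
with $a!!=1\cdot3\cdots a$. Let $H=[H_y\;\,H_u]^T$ be the same expression with $c$ in place of $c_N$.

\subsection{Moments of the Residual Monomials}
Below, $V,V',V_1,V_2,\ldots$ are DFTs of residual monomials, and all bins are $\not\equiv0$. Note that $\overline{V(k)}=V(-k)$. We write $P(k,l)$ for the part of $\E\{V(k)\overline{V'(l)}\}$ that comes, in rule (b), from the partitions consisting of pairs only.

\begin{lemma}[Only Pairs Matter]
\label{lem:rank}
Let $r\in\mathbb{U}$ and let Assumption \ref{as:noise} hold. Then, uniformly in the bins and the delays:
\begin{enumerate}
\item[(a)] $\E V(k)=O(N^{-1})$.
\item[(b)] $\E\{V(k)\overline{V'(l)}\}=P(k,l)+O(N^{-1})$, and $P(k,l)=O(1)$.
\item[(c)] $\E\{V(k)\overline{R(k)}\}=O(N^{-1})$ for $0<k<N/2$, except that the bound is $O(N^{-1/2})$ if $k=N/3$ and $\E R^3(k)\ne0$.
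\item[(d)] With the sum taken over the pairings of $\{1,\ldots,p\}$,
\begin{equation*}
\E\prod_{v=1}^pV_v(k_v)=\sum\prod_{\{v,v'\}}\E\{V_v(k_v)V_{v'}(k_{v'})\}+o(1).
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:rank}.
\end{proof}

\begin{lemma}[Value of the Pair Terms]
\label{lem:pairs}
Under the same conditions, for fixed delays $\tau$ and uniformly in the bins:
\begin{enumerate}
\item[(a)] $P(k,l)=o(1)$ for $k\not\equiv l$.
\item[(b)] If $r$ is regular, then $P(k,k)=\Gamma(f_k)+o(1)$ at the excited bins. The function $\Gamma$ is continuous, independent of $N$, and bounded uniformly in $\tau$.
\end{enumerate}
Under Assumption \ref{as:short}(ii), both errors are $O((1+|\tau|)/N)$, and $\Gamma$ has Lipschitz constant $O(1+|\tau|)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:pairs}.
\end{proof}

\section{Best Linear Approximation}
\label{sec:BLA}
\subsection{Definition and Properties}
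\begin{definition}[BLA, Distortion and Process Noise Term]
Let $\check Z(k)=\E\{Z(k)|r\}$. For $0<k<N/2$, put
\begin{subequations}
\label{eq:defs}
\begin{align}
\GN(f_k)&=\frac{\E\{Y(k)\overline{R(k)}\}}{\E\{U(k)\overline{R(k)}\}}\label{eq:defG}\\
\YS(k)&=\lambda_k\check Z(k)\\
\YP(k)&=\lambda_k\bigl(Z(k)-\check Z(k)\bigr)
\end{align}
\end{subequations}
where $\lambda_k=[1\;\;{-\GN(f_k)}]$.
\end{definition}
This is the form of $\YS$ used in Appendix C of \cite{PSL20}. Subtracting a transient term, as in the main text of that paper, is covered in Appendix \ref{app:finite}.

The denominator in \eqref{eq:defG} must stay away from zero. We fix any $\eta>0$ and call a bin \emph{admissible} if $|\E\{U(k)\overline{R(k)}\}|\geqslant\eta$. For Gaussian noise we also require $f_k\leqslant\frac12-\eta$. Let $F$ be the set of limits of admissible frequencies $f_k$ as $N\to\infty$. The properties below are numbered as in \cite{PSL20}.

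\begin{theorem}[Properties of the BLA and Its Residuals]
\label{thm:main}
Let $r\in\mathbb{U}$, let $w$ satisfy Assumption \ref{as:noise}, and let the system belong to $\mathbb{S}_{\mathrm{NL},w}$. Let $k$ and $l$ be admissible bins, with $f_k\to f$ as $N\to\infty$.
\begin{enumerate}
\item The BLA from $u$ to $y$ coincides with the BLA from $\E\{u|r\}$ to $\E\{y|r\}$.
\item $\GN(f_k)$ converges to a limit $\GB(f)$ that does not depend on the choice of $r$ in $\mathbb{U}$. It equals $H_y(f)/H_u(f)$ for a finite degree series, and the limit over $K$ of these ratios in general. Hence it is determined by $S$ and the odd degree kernels $\check g_a$, through which $S_w$ enters.
\item The distortion satisfies:
\begin{enumerate}
\item $\E\YS(k)=o(1)$.
\item $\E\{\YS(k)\overline{R(k)}\}=0$, although the two variables need not be independent.
\item $\E\YS^2(k)=o(1)$, and $\YS(k)$ is asymptotically circular complex normal: for all $\theta\in\mathbb{C}$,
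\begin{equation}
\E e^{j\mathrm{Re}(\bar\theta\YS(k))}-e^{-|\theta|^2\var(\YS(k))/4}\to0.
\label{eq:normal}
\end{equation}
\item $\E\{\YS(k)\overline{\YS(l)}\}=o(1)$ for $k\ne l$.
\item If $r$ is regular, then $\var(\YS(k))\to\sigma_{\mathrm{S}}^2(f)$, where $\sigma_{\mathrm{S}}^2$ is continuous on $F$.
\end{enumerate}
\item $\E\{\YS(k)\overline{\YP(l)}\}=\E\{\YS(k)\YP(l)\}=0$.
\item Properties 3a--3e also hold for $\YP$, and $\E\YP(k)=0$.
\end{enumerate}

\emph{Exact identities.} For uniform phases the three expected values of $\YS$ marked $o(1)$ are zero for every $N$. For Gaussian noise $\E\YS(k)=0$.

\emph{Rates.} Let Assumption \ref{as:short} hold, and exclude the bin $N/3$ if $\E R^3(N/3)\ne0$. Then every term marked $o(1)$ is $O(N^{-1})$, and
\begin{equation}
\GN(f_k)=\GB(f_k)+O(N^{-1}).
\label{eq:rate}
\end{equation}
For regular $r$ we have $\var(\YS(k))=\sigma_{\mathrm{S}}^2(f_k)+O(N^{-1})$, with $\sigma_{\mathrm{S}}^2$ Lipschitz continuous. The same holds for $\YP$. These bounds are uniform over the admissible bins.
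\end{theorem}
\begin{proof}
See Appendix \ref{app:main}, and Example \ref{ex:dep} for the dependence.
\end{proof}

\subsection{Extensions}
\label{sec:ext}
The rates extend to rapidly converging series of infinite degree. Indeed, the estimates in Appendix \ref{app:finite} for the terms of \eqref{eq:split} and their first two moments are linear or bilinear in the kernels. Their constants depend only on the signals and the degrees. Let $\kappa_n\geqslant1$ exceed all these constants for degrees up to $n$. The estimates can then be summed whenever
\begin{equation*}
\sum_{a,b}\kappa_{a+b}\int(1+|\tau|)|g_{a,b}(\tau)|d\tau<\infty.
\end{equation*}

Suppose next that $\|Z(k)\|$ is bounded, but that the Volterra approximation holds only in mean square over the $N$ time samples. By Parseval's identity, \eqref{eq:approx} then holds with a root mean square over $k$ in place of the maximum. By Markov's inequality, $\|Z(k)-Z^K(k)\|$ is small outside a small fraction of the bins. Letting $K$ grow slowly with $N$ in Appendix \ref{app:limit} gives Properties 3a, 3c and 3d, for $\YS$ and $\YP$, outside a vanishing fraction of the bins. Properties 1, 3b and 4 and the exact identities use no approximation at all.

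\section{Examples}
\label{sec:examples}
The systems below operate in open loop, so that $u=r$. Unless stated otherwise, $r$ is a multisine with uniform phases and $|R(k)|=1$ for $0<k<N/2$. Examples \ref{ex:phase}--\ref{ex:approx} show why the statement in \cite{PSL20} has to be qualified.

\begin{example}[Non-Uniform Phases]
\label{ex:phase}
Draw the phases uniformly from $\{0,\pm2\pi/3\}$. Then $\E R(k)=\E R^2(k)=0$, but $R^3(k)=1$, and all mixed moments are $0$ or $1$. For $y=r^3$ we get $\E\YS(3m)\geqslant1/N$, so the mean is not exactly zero. For $y=r^2$ and $k=N/3$, aliasing gives $\GN=N^{-1/2}$, whereas $\GB=0$.
\end{example}

\begin{example}[Long Memory]
Consider the stable cubic system $y(t)=r^2(t)\sum_{m\geqslant1}m^{-2}r(t-2^m)$, with $N=2^n$. Here $c(2^m)=0$. Up to $O(N^{-1})$, $c_N(2^m)$ is one for $m\geqslant n$ and zero otherwise. By \eqref{eq:H} and Lemma \ref{lem:rank}(c),
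\begin{equation*}
\GN(f_k)-\GB(f_k)=2\sum_{m\geqslant n}m^{-2}+O(N^{-1}).
\end{equation*}
This is of order $1/\log N$, so stability alone does not give \eqref{eq:rate}.
\end{example}

\begin{example}[Smoothness]
Let $y=r^2$, let $N$ be a multiple of four, and remove the harmonics $2,6,10,\ldots$ By \eqref{eq:conv}, $\var(\YS(k))$ tends to $3/2$ at the multiples of four and to $1$ at the odd bins, all of which are excited. Hence Property 3e fails on general grids. On a full grid with $S=1$ for $|f|\leqslant0.4$ and $S=0$ elsewhere, the same formula gives $\sigma_{\mathrm{S}}^2(f)=1.6-2\min(f,0.2)$. Hence Lipschitz continuity cannot be improved to differentiability under Assumption \ref{as:short}.
\end{example}

\begin{example}[Noise without Spectral Density]
Let $w(t)=w_0$ be a standard normal variable, and $y=rw$. Then $\YP(k)=w_0R(k)$ has variance one and fourth absolute moment three. A circular normal variable of variance one has fourth absolute moment two.
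\end{example}

\begin{example}[Approximation in the Time Domain Only]
\label{ex:approx}
Limit $r$ to $|f|<1/4$, and pass $r^2$ through a causal filter $L(s)$ that is bounded in the right half-plane. Let its frequency response be continuous except at one excited frequency, where the gain jumps. The stable filters $L(s+\epsilon)/(1+\epsilon s)$ approximate the response in mean square, and $\|Z(k)\|$ is bounded. Nevertheless, $\var(\YS(k))$ jumps with the gain.
\end{example}

\begin{example}[Dependence]
\label{ex:dep}
Let $y=r^2+rw$ with $w\ne0$, and let the $R(k)$ be circular normal with variance one. For $k<N/4$, both $\YS(k)$ and $\YP(k)$ have the form $X_1R(k)+X_2\overline{R(k)}+X_3$. Here $(X_1,X_2,X_3)$ is independent of $R(k)$, and $\|X_1\|+\|X_2\|>0$. The conditional second moments given $R(k)$ are thus not constant, and neither variable is independent of $R(k)$.
\end{example}

\section{Conclusion}
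\label{sec:concl}
Once a Volterra series is written in Wick products, the limiting BLA can be read off from its linear term, and the two residuals become sums of terms of one kind. A rank inequality shows that their moments are asymptotically Gaussian, and what remains is a covariance calculation. This proves the theorem of \cite{PSL20} for the signals and systems of Definitions \ref{def:U} and \ref{def:S} and Assumption \ref{as:noise}. The rates, the smoothness and the exactly zero mean hold under the further conditions listed in Theorem \ref{thm:main}.

\appendices
\section{Proof of Lemma \ref{lem:rank}}
\label{app:rank}
\subsection{Contribution of One Partition}
We expand $\E\prod_{v=1}^pV_v(k_v)$ by Property \ref{prop:Wick}(b). In this subsection the monomials need not be residual.

A block that mixes $r$ and $w$ has zero cumulant. The cumulant of any other block, with $b\geqslant2$ factors taken at times $t_1,\ldots,t_b$, is a sum over sign patterns of terms
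\begin{equation}
N^{1-b/2}\int e^{j2\pi\nu(\pm t_1\pm\cdots\pm t_b)}\mu(d\nu).
\label{eq:cum}
\end{equation}
For periodic $r$ this follows from multilinearity and the independence of the harmonics: $\mu$ has the atoms $N^{-1}\mathrm{cum}(R(\pm m),\ldots,R(\pm m))$ at the points $f_m$, $0<m<N/2$. For $w$ and for Gaussian noise only $b=2$ occurs, and $\mu$ is the spectral measure. In all cases the two signs of a pair are opposite. Moreover, $|\mu|$, reduced modulo one, gives mass $O(N^{-1})$ to each interval of length $1/N$.

Fix a partition and the signs. Let $A_{vB}$ be the sum of the signs of those factors of monomial $v$ that lie in block $B$. The column of $A$ that belongs to a pair has one entry $1$, one entry $-1$, and zeros elsewhere. Put
\begin{equation*}
\delta=\sum_B\Bigl(\frac{|B|}{2}-1\Bigr),\qquad D(\nu)=\frac1N\sum_{t=0}^{N-1}e^{j2\pi\nu t}.
\end{equation*}
Insert \eqref{eq:cum} and carry out the $p$ DFT sums. The delays give only factors of modulus one, so the contribution is bounded by
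\begin{equation}
J=N^{p/2-\delta}\int\prod_{v=1}^p\bigl|D\bigl((A\nu)_v-f_{k_v}\bigr)\bigr|\prod_B|\mu_B|(d\nu_B).
\label{eq:J}
\end{equation}
Since $D(-f_{k_v})=0$, we may assume that $A$ has no zero row.

We have $|D(\nu)|\leqslant\Delta(\nu)=2/(1+N\,\mathrm{dist}(\nu,\mathbb{Z}))$, and
\begin{equation}
\int_0^1\Delta=O\Bigl(\frac{\log N}{N}\Bigr),\qquad\int_0^1\Delta^2=O\Bigl(\frac1N\Bigr).
\label{eq:Delta}
\end{equation}
A shift of size $O(N^{-1})$ changes $\Delta$ by a bounded factor. At the cost of a constant we may therefore replace $|D|$ by $\Delta$ in \eqref{eq:J}, and each $|\mu_B|$ by the uniform distribution on $[0,1]$. Linearly independent rows of the integer matrix $A$ then give variables $(A\nu)_v$ that are independent and uniform modulo one [proof: their nontrivial joint Fourier coefficients vanish]. Let $\rho$ be the rank of $A$. Keeping $\rho$ independent rows and using $\Delta\leqslant2$ for the others, we find
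\begin{equation}
J=O\bigl(N^{p/2-\delta-\rho}\log^{\rho}N\bigr).
\label{eq:rankbound}
\end{equation}

\subsection{First and Second Order Moments}
Let $p=1$. There are no pairs, so $\delta\geqslant\frac12$ and all blocks belong to a periodic $r$. On the DFT grid $|D|=|D|^2\leqslant\Delta^2$. Hence $J=O(N^{1/2-\delta-1})$, which proves (a).

Let $p=2$. The Cauchy--Schwarz inequality and \eqref{eq:Delta} give $J=O(N^{-\delta})$. The terms with $\delta=0$ make up $P$, which is therefore bounded. They are absent in (c), because a residual monomial cannot be matched with a single factor $r$. The terms with $\delta\geqslant1$ are $O(N^{-1})$.

If $\delta=\frac12$, then one block is a triple and all others are pairs. The column of a triple has an odd sum, so it is not a multiple of the column of a pair. If there is a pair, then $\rho=2$, and \eqref{eq:rankbound} is $o(N^{-1})$. If there is none, then there are three factors in total, all equal to $r$. This cannot happen in (b). In (c) it requires $\nu=f_k$ and $\pm2k\equiv k$. Hence $k=N/3$, and the cumulant is the conjugate of $\E R^3(k)$. This proves (b) and (c).

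\subsection{Moments of Any Order}
Choose $\rho$ columns of $A$ that form a basis of its column space. As $A$ has no zero row, their supports cover all $p$ rows. The support of column $B$ has at most $|B|$ elements, so
\begin{equation}
p\;\leqslant\sum_{B\in\mathrm{basis}}|B|\;\leqslant\;2\rho+2\delta.
\label{eq:count}
\end{equation}
If $p<2\rho+2\delta$, then $J\to0$ by \eqref{eq:rankbound}.

Suppose that equality holds. Then the supports of the basis columns are disjoint, each monomial has exactly one factor in a basis block, and all other blocks are pairs. Take a monomial $v$ and its basis block $B$.
\begin{itemize}
\item If $v$ has a single factor, then this factor is $w$, and $B$ is a pair.
\item Any further factor of $v$ lies in a pair that joins $v$ to some $v'$. The column of this pair is a combination of basis columns with disjoint supports. Its support $\{v,v'\}$ thus contains that of $B$. Hence $B$ is also a pair joining $v$ to $v'$.
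\end{itemize}
So the monomials are coupled two by two, and every block is a pair within a couple. For a given coupling these partitions sum to a product of terms $P$. Together with (b), this proves (d).\hfill$\square$

\section{Proof of Lemma \ref{lem:pairs}}
\label{app:pairs}
Each matching of the $n$ factors of one monomial with those of the other contributes to $P(k,l)$ the term
\begin{equation*}
C(k,l)=\frac1N\sum_{t,s=0}^{N-1}\gamma(t-s)e^{-j2\pi(f_kt-f_ls)}.
\end{equation*}
Here $\gamma(q)=\prod_{i=1}^nc_i(q+d_i)$, each $c_i$ is $c_N$ or $c_w$, and each $d_i$ is a difference of two delays. By the \emph{spectrum} of a sequence we mean the function or measure on $\mathbb{R}/\mathbb{Z}$ whose integrals against $e^{j2\pi fq}$ give that sequence.

\subsection{At Least One Nonperiodic Factor}
Write $\gamma=\alpha\beta_N$, where $\alpha$ is the product of the factors from nonperiodic inputs. Let $\beta$ be $\beta_N$ with $c$ in place of $c_N$, and let $\Gamma$ be the spectrum of $\alpha\beta$. Put $I_{kl}=1$ if $k\equiv l$, and $I_{kl}=0$ otherwise. For fixed $q=t-s$, the sum of $e^{j2\pi(f_l-f_k)s}$ misses at most $|q|$ terms of a full period, so it equals $NI_{kl}+O(|q|)$. With \eqref{eq:cN} this gives
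\begin{equation}
C(k,l)-I_{kl}\Gamma(f_k)=O\Bigl(\sum_q\frac{1+|q|+|\tau|}{N}|\alpha(q)|\Bigr).
\label{eq:leak}
\end{equation}
Under \eqref{eq:short} the right hand side is $O((1+|\tau|)/N)$, and termwise differentiation gives $\Gamma'=O(1+|\tau|)$.

Without \eqref{eq:short}, the spectrum of $\alpha$ is still continuous and bounded uniformly in $\tau$. This follows from Assumption \ref{as:noise} if $c_w$ occurs; otherwise it is a convolution of at least two bounded functions. The spectra of $\beta_N$ and $\beta$ are measures of bounded total mass, so $\Gamma$ is continuous and bounded as well. Replace the spectrum of $\alpha$ by a trigonometric polynomial within uniform distance $\epsilon$. This changes $\Gamma$ by $O(\epsilon)$. It also changes $C(k,l)$ by $O(\epsilon)$, because $|C(k,l)|$ is at most the supremum norm of the spectrum of $\gamma$ [proof: Cauchy--Schwarz and Parseval]. The new $\alpha$ has finite support, so \eqref{eq:leak} tends to zero. Finally let $\epsilon\to0$.

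\subsection{Periodic Factors Only}
Now $n\geqslant2$ and $\gamma$ has period $N$. Hence $C(k,l)=0$ for $k\not\equiv l$, and
\begin{equation}
C(k,k)=N^{1-n}\!\!\sum_{m_1+\cdots+m_n\equiv k}\,\prod_{i=1}^n\E|R(m_i)|^2e^{j2\pi f_{m_i}d_i}
\label{eq:conv}
\end{equation}
with $0<|m_i|<N/2$. Extend $\varphi_i(f)=S(f)e^{j2\pi fd_i}$ periodically from $[-\frac12,\frac12)$, and let $\Phi$ be the circular convolution $\varphi_1*\cdots*\varphi_n$. On a full grid, \eqref{eq:conv} is a Riemann sum for $\Phi(f_k)$. On an odd grid with $k$ odd, it is zero for even $n$, and a Riemann sum of step $2/N$ for $2\Phi(f_k)$ for odd $n$. The omitted bins $0$ and $N/2$ account for $O(N^{-1})$. Thus $\Gamma$ is $\Phi$, $0$ or $2\Phi$.

Uniformly in $k$, the error of the Riemann sum is at most a constant times the sum of the mean oscillations of the $\varphi_i$ over intervals of length $O(N^{-1})$. This tends to zero, since $S$ is Riemann integrable. Also, $\Phi$ is continuous, being a convolution of at least two bounded functions. If $S$ has bounded variation, then each $\varphi_i$ has variation $O(1+|\tau|)$. The error is then $O((1+|\tau|)/N)$, and $\Phi$ has Lipschitz constant $O(1+|\tau|)$.\hfill$\square$

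\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
\subsection{Exact Identities}
Since $R(k)$ is a function of $r$, we have $\E\{Z(k)\overline{R(k)}\}=\E\{\check Z(k)\overline{R(k)}\}$. This is Property 1. By \eqref{eq:defG}, multiplying this vector by $\lambda_k$ gives zero, which is 3b. Since $\E\{\YP(l)|r\}=0$, the variable $\YP(l)$ is orthogonal to every square integrable function of $r$. This gives Property 4, and also 3a and 3b for $\YP$.

As $w$ is stationary and independent of $r$, the signal $\E\{z(t)|r\}$ is a fixed function of $r(t+\cdot)$. For Gaussian noise its mean is therefore constant, so $\E\YS(k)=0$. For uniform phases, advancing $r$ by one sample preserves its distribution and multiplies $\YS(k)$ by $e^{j2\pi f_k}$. Each of the three expected values in 3a, 3c and 3d then equals itself times a number different from one, and so it vanishes.

\subsection{Finite Degree Volterra Series}
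\label{app:finite}
In this subsection $O(\epsilon_N)$ means $o(1)$ in general, and $O(N^{-1})$ under the conditions stated for the rates. All bounds are uniform over the admissible bins. Integrals over the delays are handled by dominated convergence in the first case, and by Assumption \ref{as:short}(i) in the second. In particular, \eqref{eq:cN} gives $H_N=H+O(\epsilon_N)$, and $H$ is continuous, respectively Lipschitz continuous.

The DFT of \eqref{eq:split} is
\begin{equation}
Z(k)=H_N(f_k)R(k)+T(k)+\ZS(k)+\ZP(k)
\label{eq:splitDFT}
\end{equation}
where $T(k)$ is the transient of the linear term. We claim that
\begin{equation}
\|T(k)\|^2=O(\epsilon_N),\qquad\E\{T(k)\overline{R(k)}\}=O(\epsilon_N).
\label{eq:T}
\end{equation}
For periodic $r$, $T=0$. For Gaussian noise,
\begin{equation*}
\|T(k)\|^2=\int_{-1/2}^{1/2}N|D(\nu-f_k)|^2|H(\nu)-H(f_k)|^2S(\nu)d\nu.
\end{equation*}
The kernel $N|D(\nu-f_k)|^2$ has integral one, and it is $O(N^{-1}|\nu-f_k|^{-2})$ because $f_k\leqslant\frac12-\eta$. This gives the first bound, and by Cauchy--Schwarz the $o(1)$ form of the second. For its rate, apply \eqref{eq:leak} to $\alpha(q)=c(q-\tau)$ and $\beta=1$. On $(-\frac12,\frac12)$ the spectrum of this sequence is $e^{-j2\pi f\tau}$ times that of $c$. The transient of a pure delay $\tau$ thus has covariance $O((1+|\tau|)/N)$ with $R(k)$. Integrating against $h_N(\tau)$ completes \eqref{eq:T}.

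By Lemma \ref{lem:rank}(b), $\|Z(k)\|$ is bounded. By Lemma \ref{lem:rank}(c) and \eqref{eq:T},
\begin{equation*}
\E\{Z(k)\overline{R(k)}\}=H(f_k)\,\E|R(k)|^2+O(\epsilon_N).
\end{equation*}
Both $H_u(f_k)$ and $\E|R(k)|^2$ are bounded, so admissibility keeps both away from zero for large $N$. Taking the ratio of the two components proves Property 2 and \eqref{eq:rate}. It also shows that $\lambda_k$ is bounded and that $\lambda_kH_N(f_k)=O(\epsilon_N)$. Hence
\begin{align*}
\YS(k)&=\lambda_k\ZS(k)+\lambda_kT(k)+O(\epsilon_N)R(k)\\
\YP(k)&=\lambda_k\ZP(k).
\end{align*}
The transient has zero mean. It is present only for Gaussian noise, where it is uncorrelated with $\ZS(\pm l)$ by Property \ref{prop:Wick}(b). The last two terms of $\YS(k)$ therefore tend to zero in mean square, and change its first and second order moments by $O(\epsilon_N)$. [If $\lambda_kT(k)$ is subtracted in the definition of $\YS$, then by \eqref{eq:T} the only change in the theorem is that the zero in 3b becomes $O(\epsilon_N)$, as in \cite{PSL20}.]

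It remains to treat $X(k)=\lambda_k\ZS(k)$ and $X(k)=\lambda_k\ZP(k)$. In both cases we integrate the lemmas against the weights in \eqref{eq:split}.
\begin{itemize}
\item Lemma \ref{lem:rank}(a) gives $\E X(k)=O(N^{-1})$, which is 3a.
\item Lemmas \ref{lem:rank}(b) and \ref{lem:pairs}(a) give 3d. Applied to the bins $k$ and $-k$, they give $\E X^2(k)=O(\epsilon_N)$.
\item For regular $r$, use Lemmas \ref{lem:rank}(b) and \ref{lem:pairs}(b). Replace $c_N$ by $c$ in the weights, and $\GN$ by $H_y/H_u$ in $\lambda_k$, at a cost $O(\epsilon_N)$. This gives $\var(X(k))=\sigma^2(f_k)+O(\epsilon_N)$, where $\sigma^2$ is a quadratic form in $[1\;\;{-H_y/H_u}]$ whose coefficients are integrals of the functions $\Gamma$. It is continuous, respectively Lipschitz continuous, wherever $H_u$ stays away from zero. This is 3e.
\item Lemma \ref{lem:rank}(d) and $\E X^2(k)\to0$ show that $\E\{X^a\overline{X}^{\,b}\}$ is $o(1)$ for $a\ne b$, and $a!\,(\E|X|^2)^a+o(1)$ for $a=b$. These are the moments of a circular complex normal variable. Convergence of all moments to those of a normal law implies convergence in distribution \cite[Sec.~30]{Bil95}. Applying this along the subsequences on which the bounded variance converges proves \eqref{eq:normal}.
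\end{itemize}

\subsection{Passage to the Class $\mathbb{S}_{\mathrm{NL},w}$}
\label{app:limit}
Let $\epsilon>0$ be small, and take $K$ so large that $\max_k\|Z(k)-Z^K(k)\|\leqslant\epsilon$ for all large $N$. Then $\|Z(k)\|$ is bounded, and the admissible bins are admissible for $z^K$ with $\eta/2$ in place of $\eta$. By \eqref{eq:defG}, the two values of $\GN(f_k)$ differ by $O(\epsilon)$. Conditional expectation does not increase $\|\cdot\|$, so the two versions of $\YS(k)$, and of $\YP(k)$, differ by $O(\epsilon)$ in this norm. Their first and second order moments, and both terms of \eqref{eq:normal}, then differ by $O(\epsilon)$ as well. The constants do not depend on $K$.

Let first $N\to\infty$ and then $\epsilon\to0$. This proves 3a, 3c and 3d for $\YS$ and $\YP$. It also shows that the limiting BLAs and, for regular $r$, the limiting variances of the $z^K$ are uniformly Cauchy on $F$. Their limits are therefore continuous, and they are the limits of $\GN(f_k)$ and of the variances of the system itself. Since the limiting BLA of each $z^K$ does not depend on the choice of $r$, Properties 2 and 3e follow, and with them Property 5.\hfill$\square$

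\begin{thebibliography}{99}
\bibitem{SDP98}
J.~Schoukens, T.~Dobrowiecki, and R.~Pintelon, ``Parametric and nonparametric identification of linear systems in the presence of nonlinear distortions -- a frequency domain approach,'' \emph{IEEE Trans. Autom. Control}, vol.~43, no.~2, pp.~176--190, 1998.

\bibitem{PS02}
R.~Pintelon and J.~Schoukens, ``Measurement and modelling of linear systems in the presence of non-linear distortions,'' \emph{Mech. Syst. Signal Process.}, vol.~16, no.~5, pp.~785--801, 2002.

\bibitem{SLPVD09}
J.~Schoukens, J.~Lataire, R.~Pintelon, G.~Vandersteen, and T.~Dobrowiecki, ``Robustness issues of the best linear approximation of a nonlinear system,'' \emph{IEEE Trans. Instrum. Meas.}, vol.~58, no.~5, pp.~1737--1745, 2009.

\bibitem{PS13}
R.~Pintelon and J.~Schoukens, ``FRF measurement of nonlinear systems operating in closed loop,'' \emph{IEEE Trans. Instrum. Meas.}, vol.~62, no.~5, pp.~1334--1345, 2013.

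\bibitem{SPDS20}
M.~Schoukens, R.~Pintelon, T.~P.~Dobrowiecki, and J.~Schoukens, ``Extending the best linear approximation framework to the process noise case,'' \emph{IEEE Trans. Autom. Control}, 2020; arXiv:1804.07510.

\bibitem{PSL20}
R.~Pintelon, M.~Schoukens, and J.~Lataire, ``Best linear approximation of nonlinear continuous-time systems subject to process noise and operating in feedback,'' arXiv:2004.02579, 2020.

\bibitem{PS12}
R.~Pintelon and J.~Schoukens, \emph{System Identification: A Frequency Domain Approach}, 2nd~ed. Wiley--IEEE Press, 2012.

\bibitem{Sch06}
M.~Schetzen, \emph{The Volterra and Wiener Theories of Nonlinear Systems}. Krieger, 2006.

\bibitem{Bri81}
D.~R.~Brillinger, \emph{Time Series: Data Analysis and Theory}. Holden-Day, 1981.

\bibitem{BM83}
P.~Breuer and P.~Major, ``Central limit theorems for non-linear functionals of Gaussian fields,'' \emph{J. Multivariate Anal.}, vol.~13, no.~3, pp.~425--441, 1983.

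\bibitem{AF92}
F.~Avram and R.~Fox, ``Central limit theorems for sums of Wick products of stationary sequences,'' \emph{Trans. Amer. Math. Soc.}, vol.~330, no.~2, pp.~651--663, 1992.

\bibitem{ALS08}
F.~Avram, N.~Leonenko, and L.~Sakhno, ``On a Szeg\H{o} type limit theorem, the H\"older--Young--Brascamp--Lieb inequality, and the asymptotic theory of integrals and quadratic forms of stationary fields,'' arXiv:0803.2441, 2008.

\bibitem{Bil95}
P.~Billingsley, \emph{Probability and Measure}, 3rd~ed. Wiley, 1995.
\end{thebibliography}

\end{document}
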